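# Robust utility maximization with entropic penalty in an arbitrary filtration: solvability criterion, worst-case model and maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the finite horizon robust utility problem with a discounted relative entropy penalty. The filtration is arbitrary, the discount rate is nonnegative, and no moment condition is imposed on the claim. We give a necessary and sufficient condition, in terms of iterated conditional exponential moments, for the associated quadratic-exponential backward equation to have a solution. If the cumulated discount rate is bounded, this condition alone implies that exactly one solution has a true martingale density. That density defines the unique worst-case model, whose entropy may be infinite. For unbounded rates and discounted payoffs bounded below, a worst-case model exists when the distribution function $F$ of the terminal discount factor satisfies $\int_0^1\ln F(s)\,ds=-\infty$, and this test is sharp. Finally, for bounded cumulated rates and strictly concave Inada utilities, we prove that the forward-backward system of the consumption-investment problem has exactly one solution with martingale density, and that it gives the optimal plan. The market may be incomplete, and no asymptotic elasticity condition is needed.

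**Key words:** model uncertainty, relative entropy, quadratic-exponential BSDE, general filtration, worst-case model, maximum principle, forward-backward system.

## 1. Introduction

In the consumption-investment problem of Merton [20], the agent knows the probability that governs the market. An agent who doubts it can evaluate a plan under many models, penalize each model according to its distance from a reference measure, and keep the worst result. Such problems have been treated by convex duality, as in Schied [22], and by stochastic control. The second approach goes back to Anderson, Hansen and Sargent [1] and to Skiadas [23], who related the discounted entropy penalty to a quadratic backward stochastic differential equation (BSDE).

Bordigoni, Matoussi and Schweizer [3] proved that a unique worst-case model exists when the discount rate is bounded and the data have exponential moments of all orders. They derived the BSDE for continuous filtrations. Jeanblanc, Matoussi and Ngoupeyou [16, Theorem 1] extended this description to a model with jumps. They showed that the value process is the unique solution of a quadratic-exponential BSDE in a space of exponentially integrable processes, and that its martingale part gives the worst-case density. They assume that finitely many counting processes with bounded compensators generate the discontinuous martingales, that the discount rate lies between two positive constants, and that the data have all exponential moments.

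Later work has enlarged the class of equations and lowered the order of the moments. El Karoui, Matoussi and Ngoupeyou [11] obtain existence for general quadratic-exponential generators. Kaakaï, Matoussi and Tamtalini [17] treat general time-consistent penalties with jumps, again with a bounded rate and all exponential moments. In a Brownian filtration, following Briand and Hu [5], Wang, Li, Gu and Fan [24] cover convex generators that depend on $y$, under moments above the critical order. Delbaen, Hu and Richou [7] reach the critical order for strongly convex generators depending on $z$ only, and prove that the optimal density is then a true martingale; see also [25].

We keep to the entropic equation of [16] and determine exactly when it can be solved. Our results are the following.

1. In any filtration, the BSDE has a solution if and only if an explicit sequence of iterated conditional exponential moments is bounded. If the cumulated discount rate is bounded, this condition already implies that exactly one solution has a true martingale density, which gives the worst-case model (Theorem 1). The condition is strictly weaker than the critical exponential moment, and it cannot be expressed through the law of the claim (Example 1).

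2. When the cumulated rate is unbounded, a worst-case model may fail to exist, even for a bounded discounted payoff. For discounted payoffs bounded below, we find the sharp condition on the law of the discount factor that excludes this (Theorem 2).

3. For a bounded cumulated rate and strictly concave Inada utilities, we solve the maximization over all plans that satisfy the budget constraint, in a complete or incomplete market (Theorem 3). Maximum principles of this type originate in Duffie and Skiadas [10] and El Karoui, Peng and Quenez [12]. The robust versions in [13, 16, 19] impose exponential integrability on the plans, and [16] also assumes the asymptotic elasticity condition. We need neither.

The method is to write the BSDE as a single pathwise identity and to solve a discretized identity in closed form. Several ingredients have antecedents. The discrete recursion is of the type used by Hansen and Sargent [15], and iterated exponential moments serve as bounds for quadratic BSDEs in Frei, Malamud and Schweizer [14]. Deducing convergence of densities from convergence of values is Csiszár's argument for entropy projections [6]. Condition (iii) of Theorem 1 is close in spirit to the supersolutions of [9] and to the domination method of [2].

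Section 2 sets up the control problem. Section 3 treats the BSDE and the worst-case model, and Section 4 the maximization problem. Section 5 contains examples, including logarithmic utility. Theorem 2 is proved in Section 6.

## 2. The model and the robust control problem

Let $(\Omega,\mathcal G,\mathbb G,\mathbb P)$ be a filtered probability space with finite horizon $T$, satisfying the usual conditions, with $\mathcal G_0$ trivial and $\mathcal G_T=\mathcal G$. Localizing sequences are a.s. equal to $T$ from some index on. A *positive supermartingale* is a càdlàg supermartingale $K$ with $K_T>0$ a.s.; almost all its paths are then bounded away from zero. For $\mathbb Q\ll\mathbb P$, we write $Z^{\mathbb Q}$ for the density process and $H(\mathbb Q|\mathbb P)=\mathbb E^{\mathbb Q}[\ln Z^{\mathbb Q}_T]$. The symbols $\mathbb E$ and $\|\cdot\|_1$ refer to $\mathbb P$.

**Assumption A1.** The discount rate $\delta\ge0$ and the cost process $U$ are progressively measurable, with $\int_0^T(\delta_t+|U_t|)\,dt<\infty$ a.s. The terminal target $\bar U_T$ is a real random variable.

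Assumption A1 is in force throughout. The discount factor and the discounted payoff are
$$S_t=e^{-\int_0^t\delta_rdr},\qquad \xi=\int_0^TS_tU_t\,dt+S_T\bar U_T .\tag{1}$$
Every real random variable is of the form (1), with $U=0$. The next assumption is used only where it is stated.

**Assumption A2.** There is a constant $\kappa\in(0,1]$ such that $S_T\ge\kappa$ a.s.

For $s\in[0,1]$, define the stopping time
$$\tau_s=\inf\{t:S_t\le s\}\wedge T .$$
The map $s\mapsto\tau_s$ is nonincreasing, with $\tau_1=0$ and $\tau_s=T$ for $s<S_T$. For $t<T$ we have $\tau_s\le t$ if and only if $s\ge S_t$. The image of Lebesgue measure under this map is therefore $\delta_tS_t\,dt$ plus a mass $S_T$ at $T$. Hence, for a càdlàg path $K$ bounded away from zero,
$$\mathcal R(K):=\int_0^T\delta_tS_t\ln K_t\,dt+S_T\ln K_T=\int_0^1\ln K_{\tau_s}\,ds .\tag{2}$$

### 2.1. The minimization over models

As in [16], the weight of the penalty is normalized to one.

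**Definition 1.** Let $\mathcal Q(\xi)$ be the set of $\mathbb Q\sim\mathbb P$ with $H(\mathbb Q|\mathbb P)<\infty$ and $\mathbb E^{\mathbb Q}[\xi^+]<\infty$. Put
$$\Gamma(\mathbb Q)=\mathbb E^{\mathbb Q}\big[\xi+\mathcal R(Z^{\mathbb Q})\big],\qquad v(\xi)=\inf_{\mathbb Q\in\mathcal Q(\xi)}\Gamma(\mathbb Q).\tag{3}$$
We use the same formula for $\Gamma(\mathbb Q)$ whenever $\mathbb Q\ll\mathbb P$ and the expectation exists. When $v(\xi)$ is finite, a *worst-case model* is a probability $\mathbb Q\ll\mathbb P$ with $\Gamma(\mathbb Q)=v(\xi)$.

The measure with density proportional to $1/(1+\xi^+)$ belongs to $\mathcal Q(\xi)$. For $\mathbb Q\in\mathcal Q(\xi)$, Lemma 1(a) below shows that $\mathcal R(Z^{\mathbb Q})$ is $\mathbb Q$-integrable. So $\Gamma$ is the criterion of [3, 16] on this set, and $v(\xi)<\infty$.

The value process is $V_t=\operatorname{ess\,inf}_{\mathbb Q\in\mathcal Q(\xi)}\Gamma_t(\mathbb Q)$, where
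$$S_t\Gamma_t(\mathbb Q)=\mathbb E^{\mathbb Q}\Big[\int_t^TS_r\Big(U_r+\delta_r\ln\frac{Z^{\mathbb Q}_r}{Z^{\mathbb Q}_t}\Big)dr+S_T\Big(\bar U_T+\ln\frac{Z^{\mathbb Q}_T}{Z^{\mathbb Q}_t}\Big)\,\Big|\,\mathcal G_t\Big].\tag{4}$$
This is well defined, since the variable in brackets differs from $\xi+\mathcal R(Z^{\mathbb Q})$ by a finite $\mathcal G_t$-measurable term.

We shall use the following versions of the classical entropy inequalities.

**Lemma 1.** *Let $\mathbb Q\ll\mathbb P$ and let $K$ be a positive supermartingale with $K_0=1$. For stopping times $\sigma\le\tau$, set*
$$\ell(\sigma,\tau)=\ln(Z^{\mathbb Q}_\tau/K_\tau)-\ln(Z^{\mathbb Q}_\sigma/K_\sigma).$$

*(a) We have $\mathbb E^{\mathbb Q}[\ell(\sigma,\tau)^-]\le1$ and $\mathbb E^{\mathbb Q}[\ell(\sigma,\tau)|\mathcal G_\sigma]\ge0$. The function $h(s)=\mathbb E^{\mathbb Q}[\ell(0,\tau_s)]$ is nonnegative and nonincreasing, and*
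$$\mathcal H(\mathbb Q|K):=\mathbb E^{\mathbb Q}[\mathcal R(Z^{\mathbb Q}/K)]=\int_0^1h(s)\,ds\in[0,\infty].\tag{5}$$

*(b) Suppose that the stopped process $K^{\tau_s}$ is a martingale for every $s>0$. Then, for $s\in(0,1]$ and $a>0$,*
$$\|Z^{\mathbb Q}_{\tau_s}-K_{\tau_s}\|_1^2\le\frac4s\,\mathcal H(\mathbb Q|K),\tag{6}$$
$$\mathbb P\Big(\sup_{t\le T}|Z^{\mathbb Q}_t-K_t|>a\Big)\le\mathbb P(S_T\le s)+\frac2a\sqrt{\mathcal H(\mathbb Q|K)/s}.\tag{7}$$

*(c) If $\xi+\mathcal R(K)\ge y$ for a constant $y$, then $\Gamma(\mathbb Q)$ exists and $\Gamma(\mathbb Q)\ge y+\mathcal H(\mathbb Q|K)$. In particular $v(\xi)\ge y$. If $\xi+\mathcal R(K)=y$, then $\Gamma(\mathbb Q)=y+\mathcal H(\mathbb Q|K)$.*

**Proof.** (a) Bayes' formula gives $\mathbb E^{\mathbb Q}[e^{-\ell(\sigma,\tau)}|\mathcal G_\sigma]\le\mathbb E[K_\tau|\mathcal G_\sigma]/K_\sigma\le1$. The first two claims follow from $\ell^-\le e^{-\ell}$ and $\ell\ge1-e^{-\ell}$. The others follow from the additivity of $\ell$, formula (2) and Fubini's theorem.

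(b) Write $A=Z^{\mathbb Q}_{\tau_r}$ and $B=K_{\tau_r}$. By $\ln z\ge2-2z^{-1/2}$ and the Cauchy–Schwarz inequality,
$$h(r)\ge2-2\,\mathbb E\sqrt{AB}\ge\mathbb E\big[(\sqrt A-\sqrt B)^2\big]\ge\tfrac14\|A-B\|_1^2 .$$
For $0<r\le s$, the martingale property gives $\|A-B\|_1\ge\|Z^{\mathbb Q}_{\tau_s}-K_{\tau_s}\|_1$. Integrating over $r\in(0,s)$ yields (6). Doob's inequality and the inclusion $\{\tau_s<T\}\subset\{S_T\le s\}$ yield (7).

(c) Take expectations in $\xi+\mathcal R(Z^{\mathbb Q})=\xi+\mathcal R(K)+\mathcal R(Z^{\mathbb Q}/K)$. ∎

## 3. The worst-case model and the BSDE

### 3.1. Solvability and description of the value process

**Definition 2.** A solution of the BSDE consists of a semimartingale $Y$ and a local martingale $L$, with $L_0=0$ and $\Delta L>-1$, such that $Y_T=\bar U_T$ and
$$dY_t=(\delta_tY_t-U_t)\,dt+\tfrac12\,d\langle L^c\rangle_t-dL_t+d\sum_{r\le t}\big(\Delta L_r-\ln(1+\Delta L_r)\big).\tag{8}$$
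Its *density* is the positive local martingale $Z=\mathcal E(L)$. We denote the solution by $(Y,Z)$. No integrability is required.

By the Doléans-Dade formula, (8) is the same as
$$dY_t=(\delta_tY_t-U_t)\,dt-d\ln Z_t .\tag{9}$$

**Remark 1.** In the model of [16] there are counting processes $H^i$, without common jumps, with compensated martingales $N^i=H^i-\int\lambda^idt$. One can then write $L=-M^c+\sum_i\int(e^{-y^i}-1)\,dN^i$. When $Y$ is special, (8) becomes
$$dY_t=\Big[\delta_tY_t-U_t+\sum_i(e^{-y^i_t}+y^i_t-1)\lambda^i_t\Big]dt+\tfrac12\,d\langle M^c\rangle_t+dM^c_t+\sum_iy^i_t\,dN^i_t,$$
which is the equation of [16]. The form (8) also allows infinite activity and jumps at predictable times.

We first reduce the BSDE to one identity between random variables.

**Proposition 1.** *Let $Z$ be a positive local martingale with $Z_0=1$, and let $y\in\mathbb R$. There is a solution $(Y,Z)$ with $Y_0=y$ if and only if*
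$$\xi+\mathcal R(Z)=y\quad\text{a.s.}\tag{10}$$
*In that case $Y$ is given by*
$$S_t(Y_t+\ln Z_t)=y-\int_0^tS_r(U_r+\delta_r\ln Z_r)\,dr .\tag{11}$$

**Proof.** We have $Z=\mathcal E(L)$ with $L=\int dZ/Z_-$. By integration by parts, (9) with $Y_0=y$ is equivalent to (11). Given (11), the condition $Y_T=\bar U_T$ is (10). ∎

If the integral over $s$ in (2) is replaced by a Riemann sum, (10) can be solved explicitly. For an integer $N\ge1$, put $[s]_N=\lfloor Ns\rfloor/N$ and
$$\mathcal R_N(K)=\frac1N\sum_{k=0}^{N-1}\ln K_{\tau_{k/N}}=\int_0^1\ln K_{\tau_{[s]_N}}\,ds .$$

**Definition 3.** Set $\xi^N_0=\xi$ and, for $k=1,\dots,N$,
$$\xi^N_k=-\frac kN\ln\mathbb E\Big[\exp\Big(-\frac Nk\,\xi^N_{k-1}\Big)\,\Big|\,\mathcal G_{\tau_{k/N}}\Big]\in[-\infty,\infty).\tag{12}$$
Since $\tau_1=0$, the last term $v_N(\xi):=\xi^N_N$ is deterministic.

**Proposition 2.** *(a) If $v_N(\xi)>-\infty$, then*
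$$Z^N_T=\prod_{k=1}^N\exp\Big(\frac Nk\big(\xi^N_k-\xi^N_{k-1}\big)\Big)\tag{13}$$
*is the density of a probability $\mathbb Q^N\sim\mathbb P$, and its density process $Z^N$ satisfies*
$$\xi+\mathcal R_N(Z^N)=v_N(\xi).\tag{14}$$

*(b) For every $\mathbb Q\in\mathcal Q(\xi)$,*
$$v(\xi)\le v_N(\xi)\le\Gamma(\mathbb Q)+H(\mathbb Q|\mathbb P)/N .\tag{15}$$
*Consequently $v(\xi)=\lim_Nv_N(\xi)=\inf_Nv_N(\xi)$.*

**Proof.** (a) If $\xi^N_k=-\infty$ with positive probability, the same holds for all later terms. So all the $\xi^N_k$ are finite. The $k$-th factor in (13) is positive and $\mathcal G_{\tau_{(k-1)/N}}$-measurable, and it has conditional mean one given $\mathcal G_{\tau_{k/N}}$. Hence $\mathbb E[Z^N_T]=1$, and $Z^N_{\tau_{j/N}}$ is the product of the factors with $k>j$. The $k$-th factor thus occurs in exactly $k$ terms of $\mathcal R_N(Z^N)$, so that
$$\mathcal R_N(Z^N)=\sum_{k=1}^N(\xi^N_k-\xi^N_{k-1})=v_N(\xi)-\xi .$$

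(b) Let $\mathbb Q$ have finite entropy. By Lemma 1(a) with $K=1$, the function $s\mapsto\mathbb E^{\mathbb Q}[\ln Z^{\mathbb Q}_{\tau_s}]$ is nonincreasing, with values in $[0,H(\mathbb Q|\mathbb P)]$. Comparing its integral with its left Riemann sum gives
$$0\le\mathbb E^{\mathbb Q}[\mathcal R_N(Z^{\mathbb Q})]-\mathbb E^{\mathbb Q}[\mathcal R(Z^{\mathbb Q})]\le H(\mathbb Q|\mathbb P)/N.\tag{16}$$

For the second inequality in (15) we may assume $v_N(\xi)>-\infty$. Then $\xi+\mathcal R_N(Z^{\mathbb Q})=v_N(\xi)+\mathcal R_N(Z^{\mathbb Q}/Z^N)$. The last term has nonnegative $\mathbb Q$-expectation by Lemma 1(a), and (16) concludes.

For the first inequality, let $\xi_j=\xi\vee(-j)$, so that $v_N(\xi_j)\ge-j$. Part (a) gives $\mathbb Q\sim\mathbb P$ with $\xi_j+\mathcal R_N(Z^{\mathbb Q})=v_N(\xi_j)$. Each of the $N+1$ terms on the left has a $\mathbb Q$-integrable negative part, and their sum is constant. So each is $\mathbb Q$-integrable. One of them is $N^{-1}\ln Z^{\mathbb Q}_T$, and therefore $\mathbb Q\in\mathcal Q(\xi)$. By (16), $v(\xi)\le\Gamma(\mathbb Q)\le v_N(\xi_j)$. Monotone convergence in (12) shows that $v_N(\xi_j)\downarrow v_N(\xi)$. ∎

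We can now state the main result.

**Theorem 1.** *Under A1, the following are equivalent:*

1. *(i) $\inf_Nv_N(\xi)>-\infty$;*
2. *(ii) $v(\xi)>-\infty$;*
3. *(iii) $\xi+\mathcal R(K)\ge0$ a.s. for some positive supermartingale $K$;*
4. *(iv) the BSDE (8) has a solution.*

*When they hold, there is a solution $(Y,Z)$ with the following properties.*

*(a) $Y_t=V_t$ a.s. for every $t$, and $Y\ge Y'$ for every solution $(Y',Z')$.*

*(b) $Z^{\tau_s}$ is a martingale for every $s>0$, and*
$$\Gamma(\mathbb Q)=v(\xi)+\mathcal H(\mathbb Q|Z)\qquad\text{for all }\mathbb Q\ll\mathbb P.\tag{17}$$

*(c) A worst-case model exists if and only if $Z$ is a martingale. It is then unique and equivalent to $\mathbb P$, and $d\mathbb Q^*=Z_T\,d\mathbb P$. No solution other than $(Y,Z)$ has a martingale density.*

*(d) If A2 holds, then $Z$ is a martingale, and*
$$\|Z^N_T-Z_T\|_1^2\le\frac4\kappa\big(v_N(\xi)-v(\xi)\big)\longrightarrow0 .$$

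**Proof.** We write $v$ and $v_N$ for $v(\xi)$ and $v_N(\xi)$. If $(Y',Z')$ is a solution, then (iii) holds with $K=e^{-Y'_0}Z'$, by (10). Lemma 1(c), applied to $K/K_0$, shows that (iii) implies (ii). By Proposition 2(b), (ii) and (i) are equivalent. Assume now (i). Steps 1 and 2 construct a solution, and Steps 3 and 4 establish its properties.

**Step 1: convergence of the densities.** In Steps 1 and 2, the indices $N\le M$ are powers of two. By (14),
$$v_N-v_M=\big[\mathcal R_N(Z^N)-\mathcal R_M(Z^N)\big]+\mathcal R_M(Z^N/Z^M).$$
We have $\tau_{[s]_N}\ge\tau_{[s]_M}\ge\tau_s$. Apply Lemma 1(a) under $\mathbb Q^N$, with $K=1$ for the bracket and with $K=Z^M$ for the last term. Both terms have integrable negative parts. The first has nonnegative expectation, and the expectation of the second is at least $\mathcal H(\mathbb Q^N|Z^M)$. Thus
$$\mathcal H(\mathbb Q^N|Z^M)\le v_N-v_M\le v_N-v .\tag{18}$$

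The right side tends to zero. Since $\mathbb P(S_T\le s)\to0$ as $s\downarrow0$, inequality (7) shows that $(Z^N)$ is Cauchy for uniform convergence on $[0,T]$ in probability. Its limit $Z$ is nonnegative, adapted and càdlàg, with $Z_0=1$. By (6), $Z^N_{\tau_s}\to Z_{\tau_s}$ in $L^1$ for every $s>0$, so $Z^{\tau_s}$ is a martingale. As $\tau_s=T$ for $s<S_T$, the process $Z$ is a local martingale.

**Step 2: the limit solves the equation.** Pass to a subsequence along which $Z^N\to Z$ uniformly, a.s. At least $NS_T$ of the indices $k\in\{0,\dots,N-1\}$ satisfy $\tau_{k/N}=T$. Hence, on $\{Z^N_T\le1\}$,
$$v_N-\xi=\mathcal R_N(Z^N)\le S_T\ln Z^N_T+\ln\sup_{t\le T}Z^N_t .$$
The left side has a finite limit, and the last term is pathwise bounded in $N$. It follows that $Z_T>0$ a.s. The paths of $Z$ are then bounded away from zero, and $\ln Z^N\to\ln Z$ uniformly.

For fixed $\omega$, we have $\tau_{[s]_N}\downarrow\tau_s$ at every continuity point of the monotone map $s\mapsto\tau_s$, hence for almost every $s$. Right continuity of $Z$ and dominated convergence give $\mathcal R_N(Z)\to\mathcal R(Z)$. Letting $N\to\infty$ in (14), we obtain
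$$\xi+\mathcal R(Z)=v .\tag{19}$$
Proposition 1 now provides a solution $(Y,Z)$ with $Y_0=v$. This proves (iv), and Lemma 1(c) gives (17).

**Step 3: identification of the value process.** Let $(Y',Z')$ be any solution and let $\mathbb Q\in\mathcal Q(\xi)$. Define $\ell$ as in Lemma 1, with $K=Z'$. Subtracting (11) at time $t$ from (11) at time $T$, and using $S_t=S_T+\int_t^T\delta_rS_r\,dr$, we find
$$S_tY'_t=\int_t^TS_r\Big(U_r+\delta_r\ln\frac{Z'_r}{Z'_t}\Big)dr+S_T\Big(\bar U_T+\ln\frac{Z'_T}{Z'_t}\Big).$$
Together with (4), this gives
$$S_t\big(\Gamma_t(\mathbb Q)-Y'_t\big)=\mathbb E^{\mathbb Q}\Big[\int_0^1\ell(t,\tau_s\vee t)\,ds\,\Big|\,\mathcal G_t\Big]\ge0.\tag{20}$$
So $V_t\ge Y'_t$.

Now take $(Y',Z')=(Y,Z)$. We have $\ell(t,\tau_s\vee t)=\ell(0,\tau_s)-\ell(0,\tau_s\wedge t)$, and the subtracted term has nonnegative $\mathbb Q$-expectation. Therefore (20) and (17) imply
$$0\le\mathbb E\big[Z^{\mathbb Q}_tS_t(V_t-Y_t)\big]\le\mathcal H(\mathbb Q|Z)=\Gamma(\mathbb Q)-v .$$
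Along a minimizing sequence the right side tends to zero, and $Z^{\mathbb Q}_t\to Z_t>0$ in probability by (7). Fatou's lemma gives $V_t=Y_t$. This proves (a).

**Step 4: the worst-case model.** By (17) and (7), $\Gamma(\mathbb Q)=v$ holds exactly when $Z^{\mathbb Q}=Z$. Suppose that a solution $(Y',Z')$ has a martingale density, and let $d\mathbb Q'=Z'_T\,d\mathbb P$. By (10) and (a), $\Gamma(\mathbb Q')=Y'_0\le v$. Then (17) forces $Y'_0=v$ and $Z'=Z$, and (11) gives $Y'=Y$. This proves (c).

Under A2 we have $\tau_s=T$ for $s<\kappa$, so $Z$ is a martingale by (b). For any $N$, the variable $\mathcal R_N(Z^N)-\mathcal R(Z^N)$ has nonnegative $\mathbb Q^N$-expectation by Lemma 1(a). Hence $\Gamma(\mathbb Q^N)\le v_N$ by (14), that is, $\mathcal H(\mathbb Q^N|Z)\le v_N-v$. Letting $s\uparrow\kappa$ in (6) proves (d). ∎

**Remark 2.** The condition $\mathbb E[\exp(\xi^-/S_T)]<\infty$ is sufficient for solvability. Indeed, the martingale $K_t=\mathbb E[\exp(\xi^-/S_T)|\mathcal G_t]$ is at least one, so $\mathcal R(K)\ge S_T\ln K_T=\xi^-$. For $U=0$, this is the critical moment $\mathbb E[e^{-\bar U_T}]<\infty$. It is not necessary, as the examples in Section 5 show.

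**Remark 3.** The measure $\mathbb Q^*$ can have infinite entropy. This already happens for $\delta=0$, where $Z_T$ is proportional to $e^{-\xi}$, and it is why payoff and penalty stand under one expectation in (3). Some restriction is also needed for uniqueness. If A2 holds and $Z'$ is a positive strict local martingale starting from one, then for $\xi=-\mathcal R(Z')$ there is a second solution, with density $Z'$.

The next proposition shows that our uniqueness class contains that of [16]. For $U=0$, it also contains the solutions with $e^{-Y}$ of class (D), the condition used in [7].

**Proposition 3.** *Assume A2, and let $(Y,Z)$ be a solution such that $\exp\big(-Y_t-S_t^{-1}\int_0^tS_rU_r\,dr\big)$ is of class (D). Then $Z$ is a martingale.*

**Proof.** Fix $\varepsilon\in(0,1)$ and let $\sigma=\inf\{t:Z_t<\varepsilon\}\wedge T$. For $t\le\sigma$, (11) gives
$$\ln Z_t\le-Y_t-S_t^{-1}\int_0^tS_rU_r\,dr+\kappa^{-1}(|Y_0|-\ln\varepsilon).$$
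So $Z^\sigma$ is of class (D), and $1=\mathbb E[Z_\sigma]\le\varepsilon+\mathbb E[Z_T]$. Let $\varepsilon\downarrow0$. ∎

### 3.2. Unbounded discount rates

Let $F(s)=\mathbb P(S_T\le s)$. Assumption A2 says that $F$ vanishes near zero. The following theorem, proved in Section 6, determines how far this can be relaxed.

**Theorem 2.** *(a) Suppose that*
$$\int_0^1\ln F(s)\,ds=-\infty\tag{21}$$
*and that $v(p\xi)>-\infty$ for some $p>1$; the latter holds if $\xi$ is bounded below. Then $v(\xi)$ is finite and a worst-case model exists.*

*(b) Let $F$ be the distribution function of a law on $(0,1)$, with $F(s)>0$ for all $s>0$. There is a model, generated by one default time, in which $S_T$ has distribution function $F$ and some payoff $\xi$ with finite value has no worst-case model. If (21) fails, $\xi$ can be chosen bounded.*

Thus, among conditions on such laws, A2 is optimal for the class of all payoffs with finite value, and (21) is optimal for the class of payoffs bounded below.

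Condition (21) holds if $\mathbb E[e^{a/S_T}]<\infty$ for some $a>0$. It fails for $F(s)=\exp(1-s^{-1/2})$, although $\int_0^T\delta_t\,dt$ then has all exponential moments.

### 3.3. Properties of the value

If $\xi$ takes values in $[-\infty,\infty)$ and $\mathbb P(\xi=-\infty)>0$, we put $v(\xi)=-\infty$. The formula $v=\inf_Nv_N$ remains valid.

**Proposition 4.** *The map $v$ is nondecreasing and concave. If $\limsup_n\xi_n\le\xi$ a.s., then $\limsup_nv(\xi_n)\le v(\xi)$.*

**Proof.** Each $v_N$ is nondecreasing. It also has the stated semicontinuity, by $N$ applications of the conditional Fatou lemma in (12). Both properties pass to the infimum.

Let $\xi_1,\xi_2$ have finite values, with densities $Z^{(1)},Z^{(2)}$ as in (19), and let $\theta\in(0,1)$. Then $K=(Z^{(1)})^\theta(Z^{(2)})^{1-\theta}$ is a positive supermartingale, and
$$\theta\xi_1+(1-\theta)\xi_2+\mathcal R(K)=\theta v(\xi_1)+(1-\theta)v(\xi_2).$$
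Concavity follows from Lemma 1(c). ∎

The next estimate plays the role of the comparison and differentiability results of [16]. It does not require the two payoffs to be ordered.

**Proposition 5.** *Assume A2. Let $v(\xi)$ be finite, with worst-case model $\mathbb Q^*$. For every real random variable $\eta$,*
$$-\kappa\ln\mathbb E^{\mathbb Q^*}\big[e^{-\eta/\kappa}\big]\le v(\xi+\eta)-v(\xi)\le-\ln\mathbb E^{\mathbb Q^*}\big[e^{-\eta}\big].\tag{22}$$
*In particular, $v(\xi+\eta)>v(\xi)$ if $\eta\ge0$ and $\mathbb P(\eta>0)>0$. If $v(\xi+\eta)$ is finite, then $\eta^-$ is $\mathbb Q^*$-integrable and*
$$v(\xi+\eta)-v(\xi)\le\mathbb E^{\mathbb Q^*}[\eta]=\lim_{\varepsilon\downarrow0}\frac{v(\xi+\varepsilon\eta)-v(\xi)}{\varepsilon}.\tag{23}$$

**Proof.** Let $Z$ be the density process of $\mathbb Q^*$. For the upper bound we may assume that $v(\xi+\eta)$ is finite, with density $Z'$. By (19),
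$$-\eta=v(\xi)-v(\xi+\eta)+\mathcal R(Z'/Z).$$
Jensen's inequality in the variable $s$ gives
$$\mathbb E^{\mathbb Q^*}\big[e^{\mathcal R(Z'/Z)}\big]\le\int_0^1\mathbb E^{\mathbb Q^*}[Z'_{\tau_s}/Z_{\tau_s}]\,ds=1,$$
and the upper bound follows.

For the lower bound we may assume $a=\mathbb E^{\mathbb Q^*}[e^{-\eta/\kappa}]<\infty$. Let $K$ be the martingale with $K_T=Z_Te^{-\eta/\kappa}/a$. Since $\tau_s=T$ for $s<\kappa$, every $\mathbb Q\in\mathcal Q(\xi+\eta)$ satisfies
$$\xi+\eta+\mathcal R(Z^{\mathbb Q})=v(\xi)-\kappa\ln a+\kappa\ln\frac{Z^{\mathbb Q}_T}{K_T}+\int_\kappa^1\ln\frac{Z^{\mathbb Q}_{\tau_s}}{Z_{\tau_s}}\,ds .$$
The last two terms have nonnegative $\mathbb Q$-expectation by Lemma 1(a). This proves (22).

If $v(\xi+\eta)$ is finite, then $\mathbb E^{\mathbb Q^*}[e^{-\eta}]<\infty$ by (22). Apply (22) to $\varepsilon\eta$, with $b=\varepsilon/\kappa\le1$. Using $-\ln z\ge1-z$ on the left and Jensen's inequality on the right, we get
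$$\mathbb E^{\mathbb Q^*}\Big[\frac{1-e^{-b\eta}}b\Big]\le\frac{v(\xi+\varepsilon\eta)-v(\xi)}\varepsilon\le\mathbb E^{\mathbb Q^*}[\eta].$$
The second inequality also holds for $\varepsilon=1$. The integrand on the left is integrable for $b=1$ and increases to $\eta$ as $b\downarrow0$. This gives (23). ∎

## 4. The maximization problem

### 4.1. Plans and budget constraint

Let $\mu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. A *plan* is a nonnegative progressively measurable process $c$. For $t<T$, $c_t$ is the consumption rate, and $c_T$ is the terminal wealth. Plans that agree $\mathbb P\otimes\mu$-a.e. are identified. We write $\langle f,c\rangle=\mathbb E\int f_tc_t\,\mu(dt)$.

**Assumption A3.**

(i) The functions $u,\bar u:(0,\infty)\to\mathbb R$ are strictly increasing, strictly concave and continuously differentiable. Their derivatives tend to $\infty$ at zero and to $0$ at infinity. They are extended to zero by continuity, possibly with the value $-\infty$.

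(ii) $\mathcal D$ is a nonempty convex set of positive supermartingales starting from one.

The elements of $\mathcal D$ are state price densities. Let $\overline{\mathcal D}$ be the closure of $\mathcal D$ for convergence in $\mathbb P\otimes\mu$-measure. For $x>0$, set
$$\mathcal A(x)=\{c:\ \langle D,c\rangle\le x\ \text{ for all }D\in\mathcal D\}.$$
By Fatou's lemma the constraint extends to $\overline{\mathcal D}$. The budget constraint of [16] corresponds to a single element $\mathcal D=\{\widetilde Z\}$. In an incomplete semimartingale market, one takes the density processes of the equivalent local martingale measures; see [18, 21].

Put $u_t=u$ for $t<T$ and $u_T=\bar u$. If $c\in\mathcal A(x)$, then $\int c\,d\mu<\infty$ a.s., so
$$\xi(c)=\int S_tu_t(c_t)\,\mu(dt)$$
is well defined in $[-\infty,\infty)$. We study
$$w(x)=\sup_{c\in\mathcal A(x)}J(c),\qquad J(c)=v(\xi(c)).\tag{24}$$
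If $J(c)>-\infty$, the data $U_t=u(c_t)$ and $\bar U_T=\bar u(c_T)$ satisfy A1, and Theorem 1 applies to them.

We use two known facts about nonnegative functions on a finite measure space.

* *Komlós-type lemma* [8, Lemma A1.1]. If $(f_n)$ is bounded in $L^1$, there are $g_n\in\operatorname{conv}(f_n,f_{n+1},\dots)$ that converge a.e. to a finite limit.
* *Bipolar theorem* [4]. For a nonempty $C\subset L^0_+$, let $C^\circ=\{g\in L^0_+:\int fg\le1\text{ for all }f\in C\}$. Then $C^{\circ\circ}$ is the smallest convex, solid subset of $L^0_+$ that contains $C$ and is closed in measure.

### 4.2. The maximum principle and the forward-backward system

**Theorem 3.** *Assume A2 and A3, and let $x>0$.*

*(a) The value $w(x)$ is finite, and (24) has a unique maximizer $c^*$.*

*(b) Consider the system*
$$\begin{cases}dY_t=(\delta_tY_t-u(c_t))\,dt-d\ln Z_t,\qquad Y_T=\bar u(c_T),\\ Z\text{ is a positive martingale},\qquad Z_0=1,\\ S_tZ_t\,u_t'(c_t)=\nu D_t\quad\mathbb P\otimes\mu\text{-a.e.},\qquad\langle D,c\rangle=x.\end{cases}\tag{25}$$
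*It has exactly one solution $(c,Y,Z,\nu,D)$ with $c\in\mathcal A(x)$, $\nu>0$ and $D\in\overline{\mathcal D}$. For this solution $c=c^*$ and $Y_0=w(x)$. Moreover, $w$ is differentiable and $\nu=w'(x)$.*

*(c) With $d\mathbb Q^*=Z_T\,d\mathbb P$, the pair $(c^*,\mathbb Q^*)$ is a saddle point: for all $c\in\mathcal A(x)$ and $\mathbb Q\ll\mathbb P$,*
$$\mathbb E^{\mathbb Q^*}[\xi(c)+\mathcal R(Z)]\le w(x)\le\mathbb E^{\mathbb Q}[\xi(c^*)+\mathcal R(Z^{\mathbb Q})].$$

**Proof. Step 1: existence and uniqueness of the optimal plan.** The constant plan $x/(T+1)$ belongs to $\mathcal A(x)$ and has a bounded payoff, so $w(x)>-\infty$. By Proposition 4, $J$ is concave.

Take $c^n\in\mathcal A(x)$ with $J(c^n)\uparrow w(x)$, and fix $D^0\in\mathcal D$. Apply the Komlós-type lemma first to $D^0c^n$ and then to $\int D^0c^n\,d\mu$. By concavity, the resulting convex combinations still form a maximizing sequence. We may thus assume that $c^n\to c^*$ a.e. and that $\int D^0c^n\,d\mu$ converges a.s. to a finite limit. Then $c^*\in\mathcal A(x)$ by Fatou's lemma. Also $B=\sup_n\int c^n\,d\mu$ is a.s. finite, because $\inf_tD^0_t>0$.

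For $a>0$, put $\gamma(a)=u'(a)\vee\bar u'(a)$. Concavity gives $u_t(z)\le u_t(z\wedge a)+\gamma(a)z$. The pathwise reverse Fatou lemma yields
$$\limsup_n\xi(c^n)\le\xi(c^*\wedge a)+\gamma(a)B\le\xi(c^*)+\gamma(a)B .$$
Let $a\to\infty$ and apply Proposition 4. We obtain $w(x)\le J(c^*)<\infty$, so $c^*$ is optimal.

Suppose that $c^1\ne c^2$ are both optimal. The payoff of their midpoint dominates $\frac12(\xi(c^1)+\xi(c^2))$, strictly so with positive probability. Concavity of $v$ and the strict monotonicity in Proposition 5 give a value larger than $w(x)$, which is impossible.

**Step 2: a first order inequality.** Let $(Y,Z)$ and $\mathbb Q^*$ be given by Theorem 1 for the plan $c^*$. The function $w$ is finite and concave on $(0,\infty)$. Let $\nu$ be any supergradient of $w$ at $x$.

Let $x'>0$ and let $c\in\mathcal A(x')$ satisfy $J(c)>-\infty$. Put $\eta=\xi(c)-\xi(c^*)$ and $c^\varepsilon=c^*+\varepsilon(c-c^*)$ for $0<\varepsilon\le1$. Then $c^\varepsilon\in\mathcal A(x+\varepsilon(x'-x))$ and $\xi(c^\varepsilon)\ge\xi(c^*)+\varepsilon\eta$. Hence
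$$v(\xi(c^*)+\varepsilon\eta)\le J(c^\varepsilon)\le w(x)+\varepsilon\nu(x'-x).$$
By (23), $\eta$ is $\mathbb Q^*$-integrable and $\mathbb E^{\mathbb Q^*}[\eta]\le\nu(x'-x)$. Applying this conclusion to $c^\varepsilon$ in place of $c$ gives
$$\mathbb E^{\mathbb Q^*}\Big[\frac{\xi(c^\varepsilon)-\xi(c^*)}\varepsilon\Big]\le\nu(x'-x).$$
These quotients increase as $\varepsilon\downarrow0$ and are bounded below by $\eta$. Monotone convergence, first in $t$ and then in $\omega$, yields
$$\mathbb E^{\mathbb Q^*}\Big[\int S_tu'_t(c^*_t)(c_t-c^*_t)\,\mu(dt)\Big]\le\nu(x'-x),\tag{26}$$
with the conventions $u_t'(0)=\infty$ and $\infty\cdot0=0$.

**Step 3: the optimal plan solves the system.** Put $\Pi_t=S_tZ_tu'_t(c^*_t)\in(0,\infty]$. Taking $c=c^*+b$ and $x'=x+1$ in (26), we get
$$\langle\Pi,b\rangle\le\nu\qquad\text{for all }b\in\mathcal A(1).\tag{27}$$
A constant $b$ shows that $\nu>0$ and that $\Pi$ is finite a.e. In particular $c^*>0$ a.e. The choice $b=c^*/x$ gives $\langle\Pi,c^*\rangle\le\nu x$. Next, (26) with the constant plan $c=x'/(T+1)$ gives $\langle\Pi,c^*\rangle\ge\nu(x-x')$. Letting $x'\downarrow0$, we conclude that
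$$\langle\Pi,c^*\rangle=\nu x .\tag{28}$$
The left side does not depend on the chosen supergradient, so $w$ is differentiable at $x$.

We apply the bipolar theorem on $\Omega\times[0,T]$ with the progressive $\sigma$-field. Since $\mathcal A(1)=\mathcal D^\circ$, inequality (27) says that $\Pi/\nu\in\mathcal D^{\circ\circ}$. The set of nonnegative functions dominated by an element of $\overline{\mathcal D}$ is convex and solid. It is closed in measure by the Komlós-type lemma, because $\overline{\mathcal D}$ is convex, closed and bounded in $L^1$. It therefore contains $\mathcal D^{\circ\circ}$, and $\Pi\le\nu D$ for some $D\in\overline{\mathcal D}$.

As $\langle D,c^*\rangle\le x$ and $c^*>0$, (28) forces $\Pi=\nu D$ and $\langle D,c^*\rangle=x$. Thus (25) has a solution.

**Step 4: sufficiency and uniqueness.** Let $(c,Y,Z,\nu,D)$ solve (25), and put $d\widehat{\mathbb Q}=Z_T\,d\mathbb P$. By Theorem 1(c), $Y_0=J(c)$ and $\widehat{\mathbb Q}$ is the worst-case model for $\xi(c)$. For $c'\in\mathcal A(x)$, concavity gives
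$$\xi(c')-\xi(c)\le\int S_tu'_t(c_t)(c'_t-c_t)\,\mu(dt).\tag{29}$$
The right side is $\widehat{\mathbb Q}$-integrable, with expectation $\nu(\langle D,c'\rangle-x)\le0$. By (23), $J(c')\le J(c)$, so $c=c^*$. Theorem 1 now determines $(Y,Z)$, and the last line of (25) determines $\nu$ and $D$. This proves (b).

The first inequality in (c) follows from (29) and the identity $\xi(c^*)+\mathcal R(Z)=w(x)$. The second follows from (17). ∎

**Remark 4.** For expected utility, an optimal plan may fail to exist without the asymptotic elasticity condition [18]. Here that condition is unnecessary because the semicontinuity in Proposition 4 requires no uniform integrability of the gains.

## 5. Examples and the logarithmic case

In the first two examples, $\delta>0$ is constant and $U=0$.

**Example 1 (solvability does not depend only on the law).** Let $W$ be a $\mathbb G$-Brownian motion. For $a>0$ and $0<h\le T$, set
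$$\bar U_T=-a\,(W_T-W_{T-h})^2/h .$$
The law of $\bar U_T$ does not depend on $h$, and $\mathbb E[e^{-\bar U_T}]<\infty$ if and only if $a<1/2$. We claim that the BSDE is solvable if and only if
$$a<a^*(h):=\frac{\delta h}{2(1-e^{-\delta h})}.$$

For $a<a^*(h)$, the formula
$$\frac1{\alpha_t}=\frac2\delta+\Big(\frac ha-\frac2\delta\Big)e^{\delta(T-t)}$$
defines a positive bounded function on $[T-h,T]$, with $\alpha'=\delta\alpha-2\alpha^2$. Put $X_t=W_t-W_{T-h}$ on this interval, and $\alpha=X=0$ before it. By Itô's formula,
$$Y_t=-\alpha_tX_t^2-\int_t^Te^{-\delta(r-t)}\alpha_r\,dr,\qquad L=\int2\alpha X\,dW$$
solve (8). The density is a martingale, by Novikov's criterion on short intervals. Theorem 1 gives $v(\xi)=-\int_0^Te^{-\delta r}\alpha_r\,dr$.

As $a\uparrow a^*(h)$, the function $1/\alpha_r$ decreases to $\frac2\delta(1-e^{-\delta(r-T+h)})$, so $v(\xi)\to-\infty$. By monotonicity, $v(\xi)=-\infty$ for $a\ge a^*(h)$, and then there is no solution at all.

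The threshold $a^*(h)$ exceeds $1/2$ and tends to $1/2$ as $h\downarrow0$. So two claims with the same law can lie on opposite sides of the criterion. Moreover, $a^*(T)\to\infty$ as $\delta T\to\infty$, so the gap with the critical moment can be arbitrarily large.

**Example 2 (a defaultable claim).** Let $\theta$ be exponential with parameter $\lambda$, and let $\mathbb G$ be generated by $\mathbf 1_{\{\theta\le t\}}$. Take $\bar U_T=-f(\theta)\mathbf 1_{\{\theta\le T\}}$, with $f\ge0$ finite and Borel. Then the BSDE is solvable if and only if
$$\int_0^T\exp\big(e^{-\delta(T-t)}f(t)\big)\,dt<\infty .\tag{30}$$

To see this, note that a positive martingale $K$ is constant from $\theta$ on and is bounded by $K_0e^{\lambda T}$ before $\theta$. On $\{\theta\le T\}$ we thus have
$$\mathcal R(K)=\int_0^\theta\delta S_t\ln K_t\,dt+S_\theta\ln K_T .$$
If (30) holds, the martingale with $K_T=\exp\big(e^{-\delta(T-\theta)}f(\theta)\mathbf 1_{\{\theta\le T\}}\big)$ satisfies condition (iii) of Theorem 1. Conversely, suppose that the BSDE is solvable and take $K=e^{-v(\xi)}Z$, which is a martingale by Theorem 1(d). Then (19) gives $e^{-\delta(T-\theta)}f(\theta)\le C+\ln K_T$ on $\{\theta\le T\}$, for a constant $C$. This implies (30).

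**Example 3 (logarithmic utility).** In Section 4, let $u=\bar u=\ln$, let $\delta$ be deterministic, and let $\mathcal D=\{D\}$. The filtration is arbitrary. With $m=\int S\,d\mu$, the last line of (25) gives
$$\nu=\frac mx,\qquad c^*_t=\frac{xS_tZ_t}{mD_t}.$$
Define a new discount factor and a new payoff, both in terms of the data alone:
$$\widehat S_t=\frac{S_t+S_T+\int_t^TS_r\,dr}{1+m},\qquad\widehat\xi=\frac1{1+m}\int S_t\ln\frac{xS_t}{mD_t}\,\mu(dt).$$
Let $\widehat{\mathcal R}$ and $\widehat v$ be the functionals (2) and (3) for $\widehat S$. Then $(1+m)\widehat{\mathcal R}(Z)=\mathcal R(Z)+\int S\ln Z\,d\mu$, and the identity $\xi(c^*)+\mathcal R(Z)=w(x)$ becomes
$$\widehat\xi+\widehat{\mathcal R}(Z)=\frac{w(x)}{1+m}.$$
By Proposition 1 and Theorem 1(c), $Z$ is the worst-case density for $(\widehat\xi,\widehat S)$, and $w(x)=(1+m)\,\widehat v(\widehat\xi)$. The system (25) therefore decouples, and $Z_T$ is the $L^1$ limit of the explicit products (13) built from $(\widehat\xi,\widehat S)$.

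## 6. Appendix: proof of Theorem 2

**Proof of (a).** By Theorem 1, $p\xi+\mathcal R(K)\ge0$ for some positive supermartingale $K$. Then $K^{1/p}$ satisfies condition (iii) for $\xi$, so $v(\xi)$ is finite. Let $Z$ be the density given by Theorem 1.

For $\mathbb Q\in\mathcal Q(\xi)=\mathcal Q(p\xi)$,
$$p\,\Gamma(\mathbb Q)=\mathbb E^{\mathbb Q}[p\xi+\mathcal R(Z^{\mathbb Q})]+(p-1)\mathcal H(\mathbb Q|1)\ge v(p\xi)+(p-1)\mathcal H(\mathbb Q|1).$$
Along a minimizing sequence, $Z^{\mathbb Q}_{\tau_s}\to Z_{\tau_s}$ in $L^1$ for every $s>0$, by (17) and (6). Since $z\ln z$ is bounded below, Fatou's lemma yields
$$\int_0^1\mathbb E[Z_{\tau_s}\ln Z_{\tau_s}]\,ds\le\frac{p\,v(\xi)-v(p\xi)}{p-1}<\infty .\tag{31}$$

If $F(s)=0$ for some $s>0$, then A2 holds and Theorem 1(d) applies. So assume $F>0$ on $(0,1]$. Put $q=1-\mathbb E[Z_T]\ge0$ and $A_s=\{S_T\le s\}$. We have $\mathbb E[Z_{\tau_s}]=1$, and $\tau_s=T$ outside $A_s$. Therefore
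$$\mathbb E[Z_{\tau_s}\mathbf 1_{A_s}]=1-\mathbb E[Z_T\mathbf 1_{A_s^c}]\ge q .$$
Apply the entropy inequality $\mathbb E[Z_{\tau_s}g]\le\mathbb E[Z_{\tau_s}\ln Z_{\tau_s}]+\ln\mathbb E[e^g]$ to $g=-\mathbf 1_{A_s}\ln F(s)$. As $\mathbb E[e^g]\le2$, this gives
$$-q\ln F(s)\le\mathbb E[Z_{\tau_s}\ln Z_{\tau_s}]+\ln2 .$$
Integrating over $s$ and using (21) and (31), we find $q=0$. So $Z$ is a martingale, and Theorem 1(c) concludes.

**Proof of (b).** *The model.* Let $\Theta$ have distribution function $F$, and put $\theta=T(1-\Theta)\in(0,T)$. Let $\mathbb G$ be the augmented filtration of $\mathbf 1_{\{\theta\le t\}}$, and set $\delta_t=\mathbf 1_{\{t<\theta\}}/(T-t)$. Then $S_t=1-(t\wedge\theta)/T$ and $S_T=\Theta$. Moreover, $\tau_s=T(1-s)$ if $\Theta\le s$, and $\tau_s=T$ otherwise.

Choose $\mathbb P_1\sim\mathbb P$ under which the distribution function $F_1$ of $\Theta$ satisfies $\int_0^1\ln F_1(s)\,ds>-\infty$. If (21) fails, take $\mathbb P_1=\mathbb P$. Otherwise take
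$$\frac{d\mathbb P_1}{d\mathbb P}=\sum_{k\ge0}2^{-k-1}\frac{\mathbf 1_{\{\Theta\le2^{-k}\}}}{F(2^{-k})},$$
for which $F_1(s)\ge s/2$.

*The payoff.* Define $M_t=\mathbf 1_{\{t<\theta\}}/\mathbb P_1(\theta>t)$ for $t<T$, and $M_T=0$. This is a $\mathbb P_1$-martingale on $[0,T)$. For $s>0$, stopping it at $\tau_s$ is the same as stopping it at $T(1-s)$. So $M^{\tau_s}$ is a $\mathbb P_1$-martingale on $[0,T]$, bounded by $1/F_1(s-)$. Consequently
$$K=Z^{\mathbb P_1}\,\frac{1+M}2$$
is a positive $\mathbb P$-local martingale with $K_0=1$. Each $K^{\tau_s}$, $s>0$, is a martingale, while $\mathbb E[K_T]=1/2$.

Set $\xi=-\mathcal R(K)$. If (21) fails, then
$$\xi=\ln2-\int_\Theta^1\ln\Big(1+\frac1{F(s)}\Big)ds,$$
which is bounded.

*The infimum is not attained.* By Lemma 1(c), $v(\xi)\ge0$ and $\Gamma(\mathbb Q)=\mathcal H(\mathbb Q|K)$ for all $\mathbb Q\ll\mathbb P$. Since $K$ is not a martingale, (7) shows that $\Gamma(\mathbb Q)>0$ for every such $\mathbb Q$.

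For $\varepsilon\in(0,1)$, define $d\mathbb Q_\varepsilon=\frac12(1+M_{\tau_\varepsilon})\,d\mathbb P_1$. Then
$$Z^{\mathbb Q_\varepsilon}/K=(1+M^{\tau_\varepsilon})/(1+M).$$
This ratio equals one at $\tau_s$ for $s\ge\varepsilon$, and it never exceeds $1+1/F_1(\varepsilon-)$. Hence
$$\Gamma(\mathbb Q_\varepsilon)\le\varepsilon\ln\Big(1+\frac1{F_1(\varepsilon-)}\Big)\le\int_0^\varepsilon\ln\Big(1+\frac1{F_1(s)}\Big)ds\longrightarrow0\qquad(\varepsilon\downarrow0).$$
By (17), $v(\xi)\le\Gamma(\mathbb Q_\varepsilon)$. So $v(\xi)=0$, and no model attains this value. ∎

## References

[1] E. Anderson, L. P. Hansen and T. J. Sargent. A quartet of semigroups for model specification, robustness, prices of risk, and model detection. *J. Eur. Econ. Assoc.* 1 (2003), 68–123.

[2] K. Bahlali. Solving unbounded quadratic BSDEs by a domination method. arXiv:1903.11325.

[3] G. Bordigoni, A. Matoussi and M. Schweizer. A stochastic control approach to a robust utility maximization problem. In *Stochastic Analysis and Applications*, Abel Symposia 2, Springer (2007), 125–151.

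[4] W. Brannath and W. Schachermayer. A bipolar theorem for $L^0_+(\Omega,\mathcal F,\mathbb P)$. *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. 1709 (1999), 349–354.

[5] P. Briand and Y. Hu. BSDE with quadratic growth and unbounded terminal value. *Probab. Theory Related Fields* 136 (2006), 604–618.

[6] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3 (1975), 146–158.

[7] F. Delbaen, Y. Hu and A. Richou. On the uniqueness of solutions to quadratic BSDEs with convex generators and unbounded terminal conditions: the critical case. arXiv:1303.4859.

[8] F. Delbaen and W. Schachermayer. A general version of the fundamental theorem of asset pricing. *Math. Ann.* 300 (1994), 463–520.

[9] S. Drapeau, G. Heyne and M. Kupper. Minimal supersolutions of convex BSDEs. *Ann. Probab.* 41 (2013), 3973–4001.

[10] D. Duffie and C. Skiadas. Continuous-time security pricing: a utility gradient approach. *J. Math. Econom.* 23 (1994), 107–131.

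[11] N. El Karoui, A. Matoussi and A. Ngoupeyou. Quadratic exponential semimartingales and application to BSDEs with jumps. arXiv:1603.06191.

[12] N. El Karoui, S. Peng and M.-C. Quenez. A dynamic maximum principle for the optimization of recursive utilities under constraints. *Ann. Appl. Probab.* 11 (2001), 664–693.

[13] W. Faidi, A. Matoussi and M. Mnif. Maximization of recursive utilities: a dynamic maximum principle approach. *SIAM J. Financial Math.* 2 (2011), 1014–1041.

[14] C. Frei, S. Malamud and M. Schweizer. Convexity bounds for BSDE solutions, with applications to indifference valuation. *Probab. Theory Related Fields* 150 (2011), 219–255.

[15] L. P. Hansen and T. J. Sargent. Discounted linear exponential quadratic Gaussian control. *IEEE Trans. Automat. Control* 40 (1995), 968–971.

[16] M. Jeanblanc, A. Matoussi and A. Ngoupeyou. Robust utility maximization problem in model with jumps and unbounded claim. arXiv:1201.2690.

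[17] S. Kaakaï, A. Matoussi and A. Tamtalini. Utility maximization problem with uncertainty and a jump setting. arXiv:2210.07640.

[18] D. Kramkov and W. Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. *Ann. Appl. Probab.* 9 (1999), 904–950.

[19] A. Matoussi, H. Mezghani and M. Mnif. Robust utility maximization under convex portfolio constraints. arXiv:1307.0872.

[20] R. C. Merton. Optimum consumption and portfolio rules in a continuous-time model. *J. Econom. Theory* 3 (1971), 373–413.

[21] O. Mostovyi. Necessary and sufficient conditions in the problem of optimal investment with intermediate consumption. *Finance Stoch.* 19 (2015), 135–159.

[22] A. Schied. Optimal investments for risk- and ambiguity-averse preferences: a duality approach. *Finance Stoch.* 11 (2007), 107–129.

[23] C. Skiadas. Robust control and recursive utility. *Finance Stoch.* 7 (2003), 475–489.

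[24] Y. Wang, X. Li, C. Gu and S. Fan. On the existence and uniqueness of unbounded solutions to quadratic BSDEs with convex generators. arXiv:2401.17560.

[25] Y. Wang, Y. Zhang and S. Fan. On the uniqueness of solutions to quadratic BSDEs with non-convex generators and unbounded terminal conditions: the certain exponential moment case. arXiv:2409.13463.
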